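# A SHARP UNIQUE-GAMES THRESHOLD FOR LONG-HORIZON RESTLESS BANDITS WITH WEAK DELAYED-DIFFUSED EXTERNALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a restless bandit with delayed-diffused externality, activating an arm releases exposure that spreads over a graph and alters later rewards and transitions. We ask how close a polynomial-time policy can come to the optimum. Let there be $N$ arms, let $\rho$ be the budget fraction capped at $1/2$, and let $\Lambda$ be an explicit Lipschitz bound on the spillover value of one unit of budget. A policy that observes local states and exposures but never reads the graph loses at most $2\rho N\Lambda+O(\sqrt N)$. A second policy lowers the coefficient to $2\rho(1-\rho)$, up to a truncation term and a term that vanishes with the coupling strength.

Our main result is a matching lower bound. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time coefficient tends to exactly $2\rho(1-\rho)$ as the coupling becomes weak and the discount factor tends to one. This holds for every persistence factor and budget fraction, even on undirected graphs with affine responses. In this regime, reading the graph improves the worst-case guarantee by at most a fraction $\rho$. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the graph-blind guarantee is also nearly optimal at every discount factor, for identical two-state arms and a suitable small budget fraction.

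## 1 INTRODUCTION

Restless multi-armed bandits (RMABs) model the repeated allocation of a scarce intervention among $N$ evolving arms, at most $M$ of which can be activated at once (Whittle, 1988). Exact planning is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999). Large instances are nevertheless manageable: for a fixed horizon, single-arm relaxations give policies whose loss is $O(\sqrt N)$ (Brown & Smith, 2020).

That guarantee needs the arms to interact only through the budget. Anonymous (2027) removes this restriction by introducing **Delayed-Diffused Externality RMABs (DDE-RMABs)**, in which activations feed an exposure field that decays and spreads along a graph. The same paper proposes the Propagation-Adjusted Index (PAI), which adds a graph-resolvent correction to a local score. Its performance bound has unspecified constants and a decomposition term of first order in the coupling. Deeper propagation and better estimates do not reduce that term.

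Two lines of work bear on whether such a term is necessary. One designs graph-aware policies for particular kinds of spillover (Ou et al., 2022; Herlihy & Dickerson, 2023; Zhang et al., 2025). The other proves lower bounds, either for restricted policy classes (DeWeese & Qu, 2024) or for arbitrary neighborhood rewards (Shahverdikondori et al., 2026). Neither determines what a centralized, efficient controller can achieve under weak Lipschitz coupling. We therefore ask:

> *What is the smallest loss that a polynomial-time policy can guarantee in a DDE-RMAB, and how much of that guarantee comes from reading the graph?*

Write $\rho$ for the budget fraction capped at $1/2$, and $\Lambda$ for the spillover scale in Eq. 2. Our contributions are as follows.

- **Explicit guarantees.** A graph-blind policy has leading loss at most $2\rho N\Lambda$. A mean-matching policy has leading loss at most $2\rho(1-\rho)N\Lambda$, plus a geometric truncation term and a term of second order in the coupling (Theorem 1).
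- **A matching lower bound.** Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the coefficient $2\rho(1-\rho)$ is optimal in the limit of weak coupling and long horizon. Exposure may act on rewards, on transitions, or on both (Theorem 2). With a 5% budget, no efficient policy improves the graph-blind guarantee by more than 5% in this limit.
- **Hardness for simple arms.** With the Small-Set Expansion Hypothesis in place of Unique Games, identical two-state arms force loss close to $2M\Lambda$ at every discount factor, for a suitable small budget fraction (Theorem 3).
- **A separation from PAI.** On an explicit instance, PAI with its masked local surrogate loses almost $M\Lambda/(1-\gamma\alpha)$, where $\gamma$ is the discount and $\alpha$ the persistence. The ratio to the leading graph-blind term is unbounded as $\gamma\alpha\to1$ (Proposition 2).

## 2 DDE-RMABs

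**Graph, actions, and exposure.** We use the model of Anonymous (2027). The matrix $P\in\mathbb R_+^{N\times N}$ has row and column sums at most one. Arm $i$ has a state $s_i^t$ in a finite set and an exposure $z_i^t$. The controller chooses $a^t\in\{0,1\}^N$ with at most $M=\lfloor qN\rfloor\ge1$ ones, where $q\in(0,1]$. Arm $i$ then injects $b_i^t=\beta_i(s_i^t)a_i^t$, with $0\le\beta_i(\cdot)\le\beta$.

Fix $\alpha\in(0,1)$. Exposure starts at $z^0=0$ and follows $z^{t+1}=\alpha P^\top z^t+b^t$. With $b^u=0$ for $u<0$, this gives

$$z_j^t=\sum_{\tau\ge0}\alpha^\tau\sum_i(P^\tau)_{ij}\,b_i^{t-1-\tau}\in[0,Z],\qquad Z=\frac{\beta}{1-\alpha}.\tag{1}$$

**Transitions and objective.** Given the current states, exposures and actions, the arms move independently with kernels $\mathbb P_i(\cdot\mid s_i,a_i,z_i)$. They earn rewards $r_i(s_i,a_i,z_i)$, normalized to $[0,1]$. For $\gamma\in(0,1)$, let $V^\pi$ be the expected discounted total reward from a given initial state. Let $V^\star$ be its supremum over feasible policies. The *loss* of $\pi$ is $V^\star-V^\pi$.

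**Spillover scale.** Rewards are $L_r$-Lipschitz in exposure. Kernels are $L_p$-Lipschitz in total variation, taken as half the $\ell_1$ distance. Define

$$\rho=\min\{q,\tfrac12\},\qquad L=L_r+\frac{\gamma L_p}{1-\gamma},\qquad\lambda=LZ,\qquad\Lambda=\frac{L\beta\gamma^2\alpha}{(1-\gamma)(1-\gamma\alpha)}.\tag{2}$$

We call $\lambda$ the *coupling strength*. Note that $\Lambda\le\alpha\lambda/(1-\gamma)$.

**Efficient policies.** The parameters $\alpha,\gamma,q,\beta,L_r,L_p$ are fixed rationals. An instance lists $P$, the initial states and the injections. It gives rewards and kernels as piecewise affine functions on $[0,Z]$, with all data rational. A policy is *efficient* if a randomized algorithm computes $a^t$ from the instance and the history in time polynomial in the instance length and $t$.

## 3 MEAN-MATCHING POLICY

The policy plans for independent virtual arms. Each virtual arm guesses the exposure it will receive, and the guesses are required to be correct in expectation.

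### 3.1 FROM SHARED EXPOSURE TO VIRTUAL ARMS

Fix a depth $H\ge0$. Split Eq. 1 as $z_j^t=o_j^t(b)+w_j^t(b)$, where

$$o_j^t(b)=\sum_{\tau=0}^H\alpha^\tau(P^\tau)_{jj}\,b_j^{t-1-\tau}$$

is the contribution of arm $j$'s own recent injections. The remainder $w_j^t$ is linear with nonnegative coefficients and involves only lags $\tau\ge1$. Put $W_t=\beta\sum_{\tau=1}^{t-1}\alpha^\tau$.

Virtual quantities carry hats. Virtual arm $j$ starts at $s_j^0$ and remembers its state and its last $H+1$ injections. At time $t$ it chooses an action $\hat a_j^t$ and a guess $\hat w_j^t\in[0,W_t]$ such that $\hat z_j^t=o_j^t(\hat b)+\hat w_j^t\le Z$. It earns its reward and moves as if its exposure were $\hat z_j^t$.

### 3.2 TWO PLANNING PROBLEMS

Let $T=\lceil\ln N/(1-\gamma)\rceil$. A *plan* assigns each virtual arm a randomized, time-dependent Markov policy on its memory. We maximize the expected discounted virtual reward over $t<T$, subject to $\sum_j\mathbb E\hat a_j^t\le M$ for every $t$. There are two versions.

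- The **blind plan** uses $H=0$. It fixes $\hat w_j^t=0$ if $q\le1/2$ and $\hat w_j^t=W_t/2$ otherwise. It does not depend on $P$.
- The **mean-matching plan** chooses the guesses subject to

$$\mathbb E\hat w_j^t=w_j^t(\mathbb E\hat b)\qquad\text{for all }j\text{ and }t<T.\tag{3}$$

For fixed $H$, both problems are linear programs of polynomial size (Appendix B.2).

### 3.3 POLICY AND IMPLEMENTATION

Call arm $j$ *synchronized at $t$* if its real and virtual states and actions agree at all times up to and including $t$. Letting simulated arms direct real ones follows Hong et al. (2023).

**Algorithm 1** Executing a plan

For $t=0,\dots,T-1$:

1. Sample each $(\hat a_j^t,\hat w_j^t)$ independently from the plan.
2. Activate the arms with $\hat a_j^t=1$, keeping the first $M$ if there are more.
3. Observe $s^{t+1}$. For a synchronized arm, sample $\hat s_j^{t+1}$ given $s_j^{t+1}$ from a maximal coupling of the real and virtual kernels. For any other arm, sample it from the virtual kernel.

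From time $T$ on, activate no arm.

Let $\pi_{\rm blind}$ and $\pi_H$ be the policies obtained from the two plans. The policy $\pi_{\rm blind}$ never reads $P$. It uses the observed exposure only in step 3, and does not need it when $L_p=0$.

## 4 THEORETICAL ANALYSIS

**Roadmap.** Under Eq. 3, an arm's guess and the exposure sent by the other virtual arms are independent, and their means agree up to truncation. The worst case is a pair of independent Bernoulli($\rho$) signals, which disagree with probability $2\rho(1-\rho)$. For the lower bound we build networks in which near-perfect agreement cannot be efficiently distinguished from this level of disagreement. All proofs are in Appendix B.

**Lemma 1** (Exposure mass). *Let $\Gamma=\gamma^2\alpha/(1-\gamma\alpha)$, and let $b$ have entries in $[0,\beta]$. Then $w_j^t(b)\le W_t$ and*

$$\sum_t\gamma^t\sum_jw_j^t(b)\le\Gamma\sum_t\gamma^t\sum_ib_i^t.$$

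*If $\sum_ib_i^u\le M\beta$ for all $u$, then $\sum_jw_j^t(b)\le MW_t$. Finally, $L\sum_t\gamma^tW_t=L\beta\Gamma/(1-\gamma)=\Lambda$.*

**Theorem 1** (Efficient guarantees). *Let $\theta=0$ if $L_p=0$ or every $\beta_i$ is state independent, and let $\theta=\lambda$ otherwise. For fixed $H$, the policies $\pi_{\rm blind}$ and $\pi_H$ are efficient, and*

$$V^\star-V^{\pi_{\rm blind}}\le2\rho N\Lambda+\frac{2\sqrt M}{(1-\gamma)^2},\tag{4}$$

$$V^\star-V^{\pi_H}\le2\rho(1-\rho)N\Lambda+2\big((\gamma\alpha)^H+\theta\big)M\Lambda+\frac{(2+\lambda)\sqrt M}{(1-\gamma)^2}.\tag{5}$$

**Complexity assumptions.** A *unique game* is a bipartite multigraph with sides $\mathcal U,\mathcal V$ and a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges that a labeling satisfies.

The **Unique Games Conjecture** (UGC; Khot, 2002) says that for every $\delta>0$ there is an $R$ for which distinguishing value at least $1-\delta$ from value at most $\delta$ is NP-hard. One may assume that all vertices of $\mathcal V$ have the same degree (Khot & Regev, 2008). A proof of UGC has been announced (OpenAI, 2026). We keep it as an explicit hypothesis.

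The **Small-Set Expansion Hypothesis** (SSEH; Raghavendra & Steurer, 2010) says that for every $\eta>0$ there is a $q\le1/2$ for which the following is NP-hard. Given a symmetric stochastic $P$ with $M=qN$, distinguish the case in which some $M$-set $S$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)M$ from the case in which every $M$-set has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\eta M$.

**Schedule selection.** Suppose that each node $j$ has a list of strings $x_{j,1},\dots,x_{j,R}\in\{0,1\}^n$. Let $\operatorname{dist}$ be normalized Hamming distance. For a selection $\ell\in[R]^N$, put

$$D_\tau(\ell)=\frac1N\sum_{i,j}(P^\tau)_{ij}\operatorname{dist}(x_{i,\ell_i},x_{j,\ell_j}).$$

**Proposition 1** (Agreement versus independence). *Fix a dyadic rational $p\in(0,1/2]$ and a rational $\xi\in(0,1)$. There is a $\delta>0$ with the following property. For each $R$ there are an integer $n$ and a polynomial-time map from $\mathcal V$-regular unique games with $R$ labels to a symmetric stochastic $P$ on $N\ge|\mathcal V|$ nodes, with lists as above, such that:*

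- *If the game has value at least $1-\delta$, some $\ell$ has $D_\tau(\ell)\le\tau\xi$ for all $\tau$, and in each coordinate exactly $pN$ of its selected strings equal one.*
- *If the game has value at most $\delta$, every $\ell$ has $D_\tau(\ell)\ge2p(1-p)-\xi$ for all $\tau\ge1$.*

The strings will serve as activation schedules. Exposure sums over walks of every length, which is why we need a gap for every power of $P$.

**Theorem 2** (Matching lower bound). *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $\alpha\in(0,1)$, $q\in(0,1]$ and $\varepsilon\in(0,1)$, there are $\gamma_0<1$ and $\lambda_0>0$ such that the following holds. If $\gamma\ge\gamma_0$ and $0<\lambda\le\lambda_0$, then no efficient policy has loss at most*

$$(1-\varepsilon)\,2\rho(1-\rho)N\Lambda$$

*on all instances with $N$ sufficiently large. This remains true when $P$ is symmetric and stochastic, all injections equal $\beta$, rewards and kernels are affine in exposure, and the number of states per arm depends only on $\alpha,q,\varepsilon$.*

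Any split of $L$ between $L_r$ and $L_p$ is allowed. In particular, exposure may act through transitions alone.

**Corollary 1** (Exact threshold). *For fixed parameters with $\lambda>0$, let $C^\star$ be the infimum of all $C$ such that some efficient policy has loss at most $CN\Lambda+o(N)$ on all instances. Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $\alpha$ and $q$,*

$$C^\star\longrightarrow2\rho(1-\rho)\qquad\text{as }(\gamma,\lambda)\to(1,0).$$

The next result needs neither a long horizon nor many states.

**Theorem 3** (Two-state arms at any discount). *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $\alpha,\gamma,\varepsilon\in(0,1)$ there is a $q\le1/2$ such that the following holds when $L_p=0$ and $0<\lambda\le1/5$. No efficient policy has loss at most $(1-\varepsilon)2M\Lambda$ on all sufficiently large instances, even with symmetric $P$ and identical, deterministic, two-state arms with affine rewards.*

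**Resolvent correction.** Let $G=(I-\gamma\alpha P)^{-1}$. A correction of the form used by PAI accounts exactly for any fixed linear part of the reward. The threshold is then set by how far the slopes vary around that part.

**Corollary 2** (One-signed externalities). *Let $L_p=0$. Suppose that the exposure slopes of $r_j$ lie in $[\nu_j-L,\nu_j+L]$, for a given vector $\nu$ bounded by a constant. Define $\lambda$ and $\Lambda$ using this half-width $L$.*

*Then Eqs. 4 and 5 are achievable with their last terms replaced by $O(\sqrt M)$. The policy for Eq. 4 uses the graph only through the activation bonus $\gamma\beta_j(s)[G\nu]_j$. Theorems 2 and 3 also hold with $\nu=L\mathbf 1$ (purely positive externalities) and with $\nu=-L\mathbf 1$ (purely negative externalities).*

**Scope.** These are worst-case statements. They are compatible with large gains from graph-aware policies on particular networks. Under the stated hypotheses, a better general guarantee needs structure beyond stable propagation, symmetry, weak coupling and smooth responses.

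## 5 COMPARISON WITH PAI

In place of simulations, we compute the loss of PAI exactly on one instance. PAI activates up to $M$ arms with the largest positive scores $\Delta_i+\gamma\beta_i[G\nu]_i$. Here $\Delta_i$ and $\nu_i$ are the activation advantage and the exposure derivative of a local value function. We use the masked surrogate of Anonymous (2027, Section 4 and Eq. 13), whose local exposure update is $z_i\mapsto\alpha P_{ii}z_i$.

**Proposition 2** (Double counting). *Let $\alpha,\gamma,\varepsilon\in(0,1)$, $L_p=0$ and $0<\lambda\le(1-\gamma\alpha)/2$. There is an instance with $P=I$, one-state arms and affine rewards on which this version of PAI loses exactly $(1-\varepsilon)M\Lambda/(1-\gamma\alpha)$.*

The derivative $\nu_i$ already includes the persistence of exposure at arm $i$, and the resolvent counts it again. At $\gamma=0.99$ and $\alpha=0.8$, the loss approaches about $4.8M\Lambda$. For $q\le1/2$, the graph-blind loss is at most $2M\Lambda+O(\sqrt M)$.

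This instance has no off-diagonal coupling, curvature, drift, truncation or estimation error. Inserting Eqs. 8 and 9 of Anonymous (2027) into its Theorem 2 would therefore give zero loss, so those statements cannot all hold as written. Our proofs do not use them.

## 6 CONCLUSION

Under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best efficient worst-case loss in a weakly coupled, long-horizon DDE-RMAB has leading term $2\rho(1-\rho)N\Lambda$. Independent arms with correct mean exposures attain it. A policy that never reads the graph comes within a factor $1/(1-\rho)$, which is close to one when the budget is scarce.

## A RELATED WORK

**Networked control.** The model and the resolvent correction are due to Anonymous (2027). Zhang et al. (2025) give a $1-1/e$ guarantee for action selection in a cascade model. Chen & Peng (2025) bound the value-decomposition error of a given policy. Wang et al. (2026) show that deleting reward interactions costs at most twice their total size, and that this is tight for the resulting policy. Eq. 4 is an elementary perturbation bound of the same kind. Theorems 2 and 3 differ in applying to every efficient policy.

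**Hardness of labeling.** Shahverdikondori et al. (2026) prove multiplicative inapproximability for static interference with arbitrary neighborhood rewards. Their bounds are not expressed in terms of a coupling strength. Schedule selection is a form of metric labeling, for which Manokaran et al. (2008) derive Unique Games hardness from integrality gaps.

Our proof of Proposition 1 combines the two-step noisy test of Khot et al. (2007) with the hypercontractive argument of Khot & Vishnoi (2005). We arrange these tools to control absolute distances at all walk lengths while fixing the activation load. To our knowledge, no exact polynomial-time loss coefficient was previously known for DDE-RMABs.

## B DETAILED PROOFS

### B.1 Proof of Lemma 1

Every $P^\tau$ has row and column sums at most one. The column sums give $w_j^t(b)\le W_t$. The row sums give

$$\sum_jw_j^t(b)\le\sum_{\tau=1}^{t-1}\alpha^\tau\sum_ib_i^{t-1-\tau}.$$

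The remaining claims follow from this inequality and from $\sum_{\tau\ge1}\gamma^{\tau+1}\alpha^\tau=\Gamma$. □

### B.2 Proof of Theorem 1

**Step 1: the linear programs.** Let $\phi_j^t(y,a,w)$ be the probability that virtual arm $j$ has memory $y$ and chooses $(a,w)$ at time $t$. These variables satisfy the flow equations: the $y$-marginal at time $0$ is the initial memory, and the $y$-marginal at time $t+1$ is the image of $\phi_j^t$ under the virtual kernel. Conversely, any nonnegative solution is realized by choosing $(a,w)$ with probability proportional to $\phi_j^t(y,a,w)$. The objective, the budget and Eq. 3 are linear in $\phi$.

For each $y$, it suffices to allow the endpoints of the guess interval and the guesses that put $\hat z$ at a breakpoint. Any other guess can be split between its two neighbors in this set while preserving its mean. Rewards and kernels are affine between those neighbors, so their expectations are preserved too. For fixed $H$, the programs therefore have polynomial size.

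**Step 2: a coupling inequality.** Consider real and virtual arms whose transitions are maximally coupled while they are synchronized. Let $\chi_j^t$ indicate synchronization. With sums over all $j$ and $t<T$, define

$$\mathcal E_{\rm exp}=\sum\gamma^t\,\mathbb E\big[\chi_j^t|z_j^t-\hat z_j^t|\big],\qquad\mathcal E_{\rm bud}=\sum\gamma^t\Pr[a_j^t\ne\hat a_j^t],\qquad\mathcal E_{\rm sync}=\sum\gamma^t\Pr[\chi_j^t=0].$$

Synchronization first fails at time $u$ through either unequal actions or unequal states. The second event has probability at most $L_p\mathbb E[\chi_j^{u-1}|z_j^{u-1}-\hat z_j^{u-1}|]$. A failure at $u$ contributes at most $\gamma^u/(1-\gamma)$ to $\mathcal E_{\rm sync}$. Hence

$$(1-\gamma)\mathcal E_{\rm sync}\le\mathcal E_{\rm bud}+\gamma L_p\mathcal E_{\rm exp}.\tag{6}$$

Rewards lie in $[0,1]$, so the real and virtual values over $t<T$ differ by at most

$$L_r\mathcal E_{\rm exp}+\mathcal E_{\rm sync}\le L\mathcal E_{\rm exp}+\frac{\mathcal E_{\rm bud}}{1-\gamma}.\tag{7}$$

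For a synchronized arm, $z_j^t-\hat z_j^t=w_j^t(b)-\hat w_j^t$. The reward from time $T$ on is at most $N\gamma^T/(1-\gamma)\le1/(1-\gamma)$.

**Step 3: the budget error.** In Algorithm 1, condition on the whole past and the current choices. The next virtual states are then independent, each with its virtual kernel. By induction, the virtual trajectories are independent and have their planned laws.

The number $A$ of requested activations at a given time is thus a sum of independent indicators with mean at most $M$. So $\mathbb E(A-M)^+\le\frac12\mathbb E|A-\mathbb EA|\le\frac12\sqrt M$, and

$$\mathcal E_{\rm bud}\le\frac{\sqrt M}{2(1-\gamma)}.\tag{8}$$

**Step 4: the blind policy.** For blind guesses and any feasible real trajectory, Lemma 1 gives $\sum_j|w_j^t(b)-\hat w_j^t|\le\rho NW_t$. Therefore $L\mathcal E_{\rm exp}\le\rho N\Lambda$.

Take any feasible policy, and couple to it blind virtual arms that copy its actions. Their marginals satisfy the flow equations and the budget, and $\mathcal E_{\rm bud}=0$. By Eq. 7, the blind program has value at least $V^\star-\rho N\Lambda-1/(1-\gamma)$. Applying Eqs. 7 and 8 to the execution of its optimal plan proves Eq. 4.

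**Step 5: the error of an independent guess.** Under any feasible policy, the real arms with guesses $w_j^t(b)$ satisfy all constraints of the mean-matching program. Its value is therefore at least $V^\star-1/(1-\gamma)$.

Now execute the optimal plan. Fix $t$ with $W_t>0$, since other times contribute no exposure error. Let $Y_j$ be $w_j^t(\hat b)$ with arm $j$'s own injections replaced by their expectations. Then $Y_j\in[0,W_t]$ depends only on the other virtual arms, so it is independent of $\hat w_j^t$. By Eq. 3, the two variables have the same mean $m_j$.

For $x,y\in[0,W_t]$ we have $|x-y|\le x+y-2xy/W_t$. Lemma 1 applied to $\mathbb E\hat b$ gives $\sum_jm_j\le qNW_t$. By concavity,

$$\sum_j\mathbb E|Y_j-\hat w_j^t|\le\sum_j2m_j\Big(1-\frac{m_j}{W_t}\Big)\le2\rho(1-\rho)NW_t.$$

Arm $j$'s own injections enter $w_j^t$ only at lags $\tau>H$. Hence

$$\sum_j\mathbb E|w_j^t(\hat b)-Y_j|\le2M\beta\sum_{\tau=H+1}^{t-1}\alpha^\tau.$$

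Finally, $|w_j^t(b)-w_j^t(\hat b)|\le w_j^t(|b-\hat b|)$. We sum these three estimates with weights $L\gamma^t$ and apply Lemma 1:

$$L\mathcal E_{\rm exp}\le2\rho(1-\rho)N\Lambda+2(\gamma\alpha)^HM\Lambda+L\Gamma\sum_{t<T}\gamma^t\sum_i\mathbb E|b_i^t-\hat b_i^t|.\tag{9}$$

**Step 6: incorrect injections.** If injections are state independent, the last term of Eq. 9 is at most $L\Gamma\beta\mathcal E_{\rm bud}\le\Lambda\mathcal E_{\rm bud}$. In general, Eq. 6 bounds it by

$$L\Gamma\beta\mathcal E_{\rm sync}\le\Lambda(\mathcal E_{\rm bud}+\gamma L_p\mathcal E_{\rm exp}).$$

The crude estimate $|w-\hat w|\le w+\hat w$ and Lemma 1 give $L\mathcal E_{\rm exp}\le2M\Lambda$. Since $\gamma L_p\le(1-\gamma)L$, it follows that $\gamma L_p\mathcal E_{\rm exp}\le2M\lambda$.

In every case, then, the last term of Eq. 9 is at most $\Lambda\mathcal E_{\rm bud}+2\theta M\Lambda$. Combining Eqs. 7–9 with $\Lambda\le\lambda/(1-\gamma)$ proves Eq. 5. □

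### B.3 Proof of Proposition 1

Let $\mathsf N_\eta$ be the noise operator that resamples each bit uniformly with probability $\eta$. It is symmetric and positive semidefinite. We use the Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9): on a Boolean cube with the uniform measure, $\langle f,\mathsf N_\eta f\rangle\le\|f\|_{2-\eta}^2$. For $f$ with values in $[0,1]$, it gives

$$\langle f,\mathsf N_\eta f\rangle\le(\mathbb Ef)^{1+\omega},\qquad\omega=\frac{\eta}{2-\eta}.\tag{10}$$

**Construction.** Choose $m\ge1$ and $g:\{0,1\}^m\to\{0,1\}$ with mean $p$. Set $\eta=\xi/(2m)$. Choose $\delta\le\xi/4$ with $\delta^\omega\le\xi/3$. Given $R$, choose $n$ with $R^2e^{-2n\xi^2/9}\le\xi/3$.

A *table* is an $R\times n$ array with entries in $\{0,1\}^m$. The nodes are all pairs $(v,X)$ with $v\in\mathcal V$ and $X$ a table. The $k$-th string of $(v,X)$ is obtained by applying $g$ to each entry of row $k$. A permutation $\pi$ acts on a table by moving row $k$ to position $\pi(k)$.

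The matrix $P$ is the transition matrix of the following step from $(v,X)$:

1. Choose a uniform edge $e=(u,v)$ at $v$, and then a uniform edge $e'=(u,v')$ at $u$.
2. Resample each bit of $\pi_eX$ with probability $\eta$, obtaining $Y$.
3. Move to $(v',\pi_{e'}^{-1}Y)$.

There are $N=|\mathcal V|2^{Rnm}$ nodes, so the construction takes polynomial time.

Let $Q$ be the same walk carrying a marked row, which moves from $k$ to $\pi_{e'}^{-1}\pi_e(k)$. For functions of $(v,X,k)$, let the inner product average over nodes and sum over marks. Define

$$f_{u,k}(Y)=\mathbb E_{e=(u,v)}\,f\big(v,\pi_e^{-1}Y,\pi_e^{-1}(k)\big),$$

where the average is over the edges at $u$. By regularity, a step from a uniform node uses a uniform edge $e$. Given $u$, the edges $e$ and $e'$ are independent and uniform at $u$. Thus

$$\langle f,Qf'\rangle=\mathbb E_u\sum_k\langle f_{u,k},\mathsf N_\eta f'_{u,k}\rangle,\tag{11}$$

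where $u$ is the endpoint of a uniform edge. So the stochastic matrix $Q$ is symmetric and positive semidefinite, and its eigenvalues lie in $[0,1]$. Taking functions that ignore the mark shows that $P$ is symmetric.

**Completeness.** Take a labeling of value at least $1-\delta$, and let every $(v,X)$ select the label of $v$. In each coordinate, exactly a fraction $p$ of the selected strings equal one.

Both edges of a step are satisfied with probability at least $1-2\delta$. In that case the row selected at the end is a noisy copy of the row selected at the start. Each coordinate of its string changes with probability at most $m\eta$. Hence $D_1\le2\delta+m\eta\le\xi$. Stationarity and the triangle inequality give $D_\tau\le\tau\xi$.

**Soundness.** Fix any selection $\ell$, and let $f(v,X,k)=\mathbf 1\{\ell_{(v,X)}=k\}$. Call a $\tau$-step walk from a uniform node *matched* if it carries the row selected at its start to the row selected at its end. This has probability $\langle f,Q^\tau f\rangle$, which is at most $\langle f,Qf\rangle$ for $\tau\ge1$.

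Put $\mu_{u,k}=\mathbb Ef_{u,k}$, so that $\sum_k\mu_{u,k}=1$. Eqs. 10 and 11 and Jensen's inequality give

$$\langle f,Qf\rangle\le\mathbb E_u\sum_k\mu_{u,k}^{1+\omega}\le\Big(\mathbb E_u\sum_k\mu_{u,k}^2\Big)^\omega.$$

Label each $u$ by a sample from $\mu_{u,\cdot}$. Independently, label each $v$ by $\ell_{(v,X)}$ for a uniform table $X$. The expected fraction of satisfied edges is $\mathbb E_u\sum_k\mu_{u,k}^2$, which must be at most $\delta$. A walk is therefore matched with probability at most $\delta^\omega\le\xi/3$.

Next, condition on the game edges used by the walk. These are independent of the starting table and the noise. Consider a starting row $k$ and a final row $k'$ that is not its image. Their strings are independent, with independent Bernoulli($p$) entries. By Hoeffding's inequality and a union bound, all such pairs have distance at least $2p(1-p)-\xi/3$, except with probability $R^2e^{-2n\xi^2/9}\le\xi/3$.

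Outside these two exceptional events, the selected strings are at least that far apart. Hence $D_\tau(\ell)\ge2p(1-p)-\xi$. □

### B.4 Proofs of Theorem 2 and Corollary 1

**Step 1: constants.** Choose a rational $\xi$ with

$$0<\xi\le\varepsilon\alpha(1-\alpha)\rho(1-\rho)/12,$$

and a dyadic $p\in[\rho-\xi,\rho]$. Take $\delta$ from Proposition 1, then $R$ from UGC, and then $n$ from Proposition 1. Choose an integer

$$B\ge\max\Big\{R\lceil1/p\rceil,\ \frac1{\xi(1-\alpha)}\Big\}.$$

Set $\lambda_0=\xi$. Choose $\gamma_0\ge1/2$ so that, for all $\gamma\ge\gamma_0$, a random time $t$ with law $(1-\gamma)\gamma^t$ has two properties:

- $\Pr[t<B]\le\xi/3$.
- The law of $t\bmod nB$ is within $\xi/3$ of uniform in total variation.

All these constants depend only on $\alpha,q,\varepsilon$.

**Step 2: the arms.** Apply Proposition 1 to the game and make each node an arm with injection $\beta$. An arm's state consists of a clock, a stored label and a health bit $h$. Initially the label and the health bit equal $1$. The clock counts the first $B$ steps and then cycles with period $nB$.

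An activation at a time $t<B$ overwrites the stored label with $1+(t\bmod R)$. From time $B$ on, the labels $\ell=(\ell_j)$ are frozen. Each label is available for at least $\lceil1/p\rceil$ steps, and $pN$ is an integer at most $M$. So a feasible policy can install any selection.

Index string coordinates from $0$ and write $[t]=\lfloor t/B\rfloor\bmod n$. The *target* of arm $j$ is

$$c_j^t=0\quad(t<B),\qquad c_j^t=x_{j,\ell_j}([t])\quad(t\ge B).$$

Its *mismatch* is $d=|z/Z-c|$. Since $c\in\{0,1\}$ is determined by the state, $d$ is affine in $z$ on $[0,Z]$. A healthy arm moves permanently to $h=0$ with probability $L_pZd$. The reward is

$$r=1-(1-2\lambda)(1-h)-\lambda|a-c|-L_rZd.$$

We have $L_rZ\le\lambda$, $L_pZ\le\lambda$ and $\lambda\le1/2$. So the rewards lie in $[0,1]$, the kernels are valid, and both have the required Lipschitz constants. Each arm has $2R(n+1)B$ states.

**Step 3: from value to mismatch.** Fix any policy. For a process $F$, write

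$$\mathbb A[F]=(1-\gamma)\sum_t\gamma^t\frac1N\sum_j\mathbb EF_j^t.$$

Define $K$ by $V^\pi=N(1-\lambda K)/(1-\gamma)$. Put $\lambda_r=L_rZ$ and $\lambda_p=\gamma L_pZ/(1-\gamma)$, so that $\lambda_r+\lambda_p=\lambda$. Summing over the time at which health is lost gives $\mathbb A[1-h]=\lambda_p\mathbb A[hd]\le\lambda$. Therefore

$$\lambda K=\lambda\mathbb A[|a-c|]+\lambda_r\mathbb A[d]+(1-2\lambda)\lambda_p\mathbb A[hd].$$

Also $\mathbb A[d]-3\lambda\le(1-2\lambda)\mathbb A[hd]\le\mathbb A[d]$. With $J=\mathbb A[|a-c|]+\mathbb A[d]$, we obtain

$$J-3\xi\le K\le J.\tag{12}$$

**Step 4: deviations from the targets.** The weights $(1-\alpha)\alpha^\tau(P^\tau)_{ij}$ sum to one over $(\tau,i)$, and $c_j^t$ is binary. Setting $a^u=c^u=0$ for $u<0$, Eq. 1 gives

$$d_j^t=(1-\alpha)\sum_{\tau\ge0}\alpha^\tau\sum_i(P^\tau)_{ij}\,|a_i^{t-1-\tau}-c_j^t|.$$

Let $\bar d_j^t$ be the same expression with $c_i^{t-1-\tau}$ in place of $a_i^{t-1-\tau}$. The rows of $P^\tau$ sum to one, and $(1-\alpha)\sum_\tau\alpha^\tau\gamma^{\tau+1}\le1$. Hence

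$$\big|\mathbb A[d]-\mathbb A[\bar d]\big|\le\mathbb A[|a-c|].\tag{13}$$

**Step 5: delays within a block.** The process $\bar d$ is determined by the frozen labels $\ell$. Fix them, and define

$$\psi_t=(1-\alpha)\sum_{\tau\ge0}\alpha^\tau\frac1N\sum_{i,j}(P^\tau)_{ij}\,\big|x_{i,\ell_i}([t])-x_{j,\ell_j}([t])\big|\in[0,1].$$

This sequence has period $nB$. Its $\tau=0$ term vanishes, so its mean over a period is

$$\mathcal D(\ell)=(1-\alpha)\sum_{\tau\ge1}\alpha^\tau D_\tau(\ell).$$

Let $t\ge B$. If $\tau<t\bmod B$, then $t-1-\tau$ and $t$ lie in the same block of length $B$. The other lags have total weight $\alpha^{t\bmod B}$. Thus

$$\Big|\frac1N\sum_j\bar d_j^t-\psi_t\Big|\le\alpha^{t\bmod B}.$$

The right side has period mean at most $1/(B(1-\alpha))\le\xi$. By the choice of $\gamma_0$, the times $t<B$ contribute at most $\xi/3$. Replacing the discounted mean of each of the two periodic sequences by its period mean costs at most another $\xi/3$. Averaging over $\ell$ gives

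$$\big|\mathbb A[\bar d]-\mathbb E\,\mathcal D(\ell)\big|\le2\xi.\tag{14}$$

**Step 6: the gap.** Suppose the game has value at least $1-\delta$. Install the selection from Proposition 1 and then play $a=c$, which uses exactly $pN\le M$ activations per step. We have $\mathbb A[|a-c|]\le\xi$ and $\mathcal D(\ell)\le\xi\alpha/(1-\alpha)$. Eqs. 12–14 give

$$K\le4\xi+\frac{\xi\alpha}{1-\alpha}\le\frac{4\xi}{1-\alpha}.$$

Suppose instead that the game has value at most $\delta$. Then every selection has $\mathcal D(\ell)\ge2\alpha p(1-p)-\xi$. Eq. 13 gives $J\ge\mathbb A[\bar d]$. So every policy, adaptive or not, has

$$K\ge2\alpha p(1-p)-6\xi.$$

We have $p(1-p)\ge\rho(1-\rho)-\xi$ and $\alpha\lambda/(1-\gamma)\ge\Lambda$. The resulting bounds on $V^\star$ in the two cases therefore differ by at least

$$\frac{\alpha\lambda N}{1-\gamma}\Big(2\rho(1-\rho)-\frac{12\xi}{\alpha(1-\alpha)}\Big)\ge(2-\varepsilon)\rho(1-\rho)N\Lambda.$$

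**Step 7: simulation.** Suppose an efficient policy had the loss excluded by the theorem. Its value in the first case would exceed the upper bound for the second case by $\varepsilon\rho(1-\rho)N\Lambda$, a fixed positive multiple of $N$. Returns lie in $[0,N/(1-\gamma)]$, so a constant number of rollouts of constant length distinguish the cases with probability at least $2/3$. Games of bounded size can be solved directly. UGC then gives $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. This proves Theorem 2.

For Corollary 1, letting $H$ grow in Eq. 5 gives $C^\star\le2\rho(1-\rho)+2q\lambda$. Theorem 2 gives $C^\star\ge(1-\varepsilon)2\rho(1-\rho)$ whenever $\gamma\ge\gamma_0$ and $\lambda\le\lambda_0$. □

### B.5 Proof of Theorem 3

Take $q$ and $P$ from SSEH, for an $\eta\in(0,1)$ chosen below. Each arm injects $\beta$ when activated. Its state is its previous action, initially $0$. Its reward is

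$$r(s,a,z)=\lambda+L\beta\Gamma a+L(2a-1)(z-\beta s)\in[0,3\lambda].$$

Since $P$ is stochastic, the discounted total of $z-\beta s$ over all arms equals $\beta\Gamma$ times the discounted number of activations. The terms that are linear in the actions therefore cancel, and the return is

$$\frac{\lambda N}{1-\gamma}+2\sum_{u\ge0}\sum_{\tau\ge1}L\beta\gamma^{u+1+\tau}\alpha^\tau\,\langle a^{u+1+\tau},P^\tau a^u\rangle.\tag{15}$$

The weights $L\beta\gamma^{u+1+\tau}\alpha^\tau$ sum to $\Lambda$. The mean of $\tau$ under the normalized weights is $1/(1-\gamma\alpha)$.

**A nonexpanding set.** Suppose that an $M$-set $S$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)M$. A union bound over the step at which the stationary walk leaves $S$ gives $\langle\mathbf 1_S,P^\tau\mathbf 1_S\rangle\ge(1-\tau\eta)M$. Activating $S$ forever makes the second term of Eq. 15 at least $2M\Lambda\big(1-\eta/(1-\gamma\alpha)\big)$.

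**All small sets expand.** Suppose instead that every $M$-set $S$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\eta M$. We may assume $M\ge2$. Fix an $M$-set $S$, put $\zeta=\eta^{1/3}$, and let

$$S'=S\cup\{j:(P\mathbf 1_S)_j\ge\zeta\}.$$

Then $|S'|\le2M/\zeta$. A uniform $M$-subset of $S'$ contains any given one or two of its points with probability at least $M(M-1)/|S'|^2\ge\zeta^2/8$. Hence $\langle\mathbf 1_{S'},P\mathbf 1_{S'}\rangle\le8\eta M/\zeta^2=8\zeta M$, and

$$\|P\mathbf 1_S\|_2^2\le\zeta M+\langle\mathbf 1_{S'},P\mathbf 1_S\rangle\le9\zeta M.$$

By monotonicity, $\|Pa\|_2^2\le9\zeta M$ for every feasible action $a$. Since $\|P\|_2\le1$, Cauchy–Schwarz gives $\langle a',P^\tau a\rangle\le3\eta^{1/6}M$ for all feasible $a,a'$ and $\tau\ge1$. The second term of Eq. 15 is then at most $6\eta^{1/6}M\Lambda$.

For small enough $\eta$, the two cases differ by at least $(2-\varepsilon)M\Lambda$. The simulation in Step 7 of Appendix B.4 completes the proof. □

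### B.6 Proof of Corollary 2

On every trajectory, Eq. 1 gives

$$\sum_t\gamma^t\langle\nu,z^t\rangle=\sum_t\gamma^{t+1}\langle G\nu,b^t\rangle.$$

Replacing $r_j$ by $r_j-\nu_jz+\gamma\beta_j(s)[G\nu]_ja$ therefore preserves every return. The new rewards are $L$-Lipschitz and lie in an interval of constant length. Rescale them to $[0,1]$, apply Theorem 1, and scale back. Since $L_p=0$, only the constant in the $\sqrt M$ term changes.

For the lower bounds, take the hard instances with $L_p=0$ and discard the unreachable states with $h=0$. Their rewards lie in an interval of length $3\lambda$. Add $\pm\big(Lz-\gamma\beta La/(1-\gamma\alpha)\big)$ to each reward. Since $G\mathbf 1=\mathbf 1/(1-\gamma\alpha)$, all returns are unchanged. The slopes now lie in $[0,2L]$ or in $[-2L,0]$. The rewards lie in an interval of length $5\lambda\le1$, and a constant shift puts them in $[0,1]$. □

### B.7 Proof of Proposition 2

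Let all injections equal $\beta$. Put

$$v=\frac{\gamma\beta L}{1-\gamma\alpha},\qquad\Psi=\frac{v}{1-\gamma\alpha},\qquad c=v+(1-\varepsilon)(\Psi-v).$$

Use the reward $r=Lz+c(1-a)$, which lies in $[0,1]$ by the assumption on $\lambda$. An activation at time $t$ changes the return by $\gamma^t(v-c)<0$, so it is optimal never to activate.

The local value function is $Lz/(1-\gamma\alpha)+c/(1-\gamma)$. Thus $\Delta_i=-c$ and $\nu_i=L/(1-\gamma\alpha)$, and every PAI score equals $\Psi-c>0$. PAI activates $M$ arms at every step. Its loss is

$$\frac{M(c-v)}{1-\gamma}=(1-\varepsilon)\frac{M\Lambda}{1-\gamma\alpha}.\qquad\square$$

## C LIMITATIONS

The state count and the horizon in Theorem 2 are large constants. Theorem 3 avoids both, but it rests on SSEH and covers only the budget fractions that the hypothesis supplies. We do not determine $C^\star$ for an arbitrary fixed discount and budget fraction.

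The weak-coupling condition requires $L_pZ$ to be small compared with $1-\gamma$. The simulations of Anonymous (2027) lie outside this regime, and our results do not dispute their measurements. The mean-matching program grows exponentially with $H$, and the $\sqrt M$ terms can dominate on small networks.
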